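# The Size–Precision Trade-off of Provably Sound Neural Network Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much precision is lost when a ReLU network is replaced by a smaller interval neural network whose soundness has to be proved. The abstraction may be found in any way, and an exact solver analyzes it for free. Almost every network with $d$ inputs, one layer of $N$ neurons and weights $\pm1$ has output range $O(d\sqrt N)$. We show unconditionally that an abstraction which saves even one percent of the bits, and is justified by polynomially many local inequalities, reports a range of $\Omega(N\sqrt d/\log d)$. Up to the logarithm, a constant interval does as well. For a second family of ReLU networks we find the asymptotically exact trade-off, and it is attained by deleting neurons. Assuming that learning parity with noise is hard for nondeterministic circuits, the same trade-off holds for every efficiently checkable kind of soundness proof.

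## 1 Introduction

A safety argument for a neural controller needs guaranteed bounds on the controller's output. Such bounds are NP-hard to compute [7], and exact solvers slow down quickly as neurons are added. Prabhakar and Rahimi Afzal [1] proposed to shrink the network first. They merge neurons to obtain an *interval neural network* (INN), prove that it over-approximates the original, and pass it to an exact solver. Their experiments show that precision depends on the number of abstract neurons and on the partition, and they leave the choice of partition open.

Our objective is to find the best trade-off between size and precision that this approach can offer. We allow any partition, any rule for the abstract weights and any abstract architecture. We count only the bits that describe the abstract network. The one requirement is that the over-approximation comes with a proof.

We consider networks with $d$ inputs whose hidden layer is described by $Nd$ bits, and abstractions of at most $RNd$ bits, for a constant $R<1$. We prove three results.

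- **Almost every ReLU network resists abstraction (Theorem 1).** For random $\pm1$ weights, the true range is $O(d\sqrt N)$. Every abstraction with a *local* soundness proof of complexity $\ell$ reports $\Omega(N\sqrt d/\ell)$. Neuron merging has $\ell=O(\log d)$, and the theorem extends to proofs of size $2^{o(d)}$.
- **An exact trade-off (Theorem 2).** For ReLU networks that add $N$ random triangle waves, with $N\gg d\log d$, the true range is $o(N)$. The best bound obtainable with a local proof is $(1-R+o(1))N$. It is attained by keeping a fraction $R$ of the waves and moving the rest into a bias interval.
- **No other proof method does better (Theorem 3).** Under a nondeterministic form of the learning parity with noise (LPN) assumption, the same curve holds for all soundness proofs that can be checked in polynomial time. This includes every sound polynomial-time abstraction algorithm.

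The first two results use no unproved assumption. In both families, tiny and precise abstractions exist. The obstacle is that they cannot be proved sound.

The main difficulty is that the abstraction may contain almost all the information in the network, in any encoded form, and the solver may exploit all of it. We therefore fix the abstraction and study the set of networks that share it. Inside this set, a fraction $1-R$ of the rows of the weight matrix can be chosen one after another with considerable freedom. We then build a signed measure on inputs under which the neurons of all these free rows push the output upward together. The crux is that a single inequality of the proof can detect only a low-dimensional set of the frequencies in this measure.

**Related work.** The construction of [1] was generalized to other weight domains in [4]. Other schemes refine by counterexamples [2], cluster neurons [3], or replace neurons by linear combinations of others [5]. Elboher et al. [6] split a certificate into a proof of over-approximation and a proof about the abstract network. We use the same split and make the second part free. We know of no earlier lower bound that applies to arbitrary abstractions of typical networks.

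Known barriers for verification concern convex relaxations of the given network [9, 10], or exact verification of worst-case and smoothed instances [7, 8]. Lower bounds on instance compression [11] concern exact answers in the worst case. Extended formulation bounds [12, 13] concern a relaxation chosen before the objective is known. The closest of these is due to Brown-Cohen and Raghavendra [12], who show that a fixed small linear program cannot refute random constraint systems. Our inequalities may depend on any fraction $R<1$ of the instance.

Our signed measure is a truncated Riesz product, in the spirit of pseudo-calibration [14, 12]. The correlation of a ReLU with a rapidly oscillating function also underlies hardness results in learning [15]. The assumption of Theorem 3 is a form of Rudich's demi-bits [16], which have been used to prove hardness of range avoidance [17–20]. From [19, 20] we take the idea of mapping a dense set onto almost all short strings, by hashing or by a Sauer–Shelah argument.

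## 2 Interval Neural Networks and Soundness Proofs

In this section, we recall interval neural networks, define two kinds of soundness proof, and introduce the networks that we study.

**Preliminaries.** Let $\sigma(t)=\max(0,t)$. The input set is $I=[-1,1]^d$. We write $\mathbb E$ for the average over a uniform $x\in I$, and $\|h\|_2^2=\mathbb E|h|^2$. Throughout, $d\to\infty$, and $N$ is even with $d\le N\le d^{c}$ for a fixed $c$. We put $s_i=(-1)^i$. The rows of a matrix $W$ are $w_1,\dots,w_N$. For $q\in\mathbb Z^N$, we write $|q|$ for the number of nonzero entries, and $qW=\sum_iq_iw_i$.

**Definition 1 (Interval neural network [1]).** An INN is a feed-forward ReLU network in which every weight and bias is a compact interval. Its outputs on $x$ are those obtained by choosing one value from each interval.

Our networks have one output, and we omit the ReLU at that node. Adding a large constant to the output bias recovers the convention of [1].

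**Definition 2 (Sign and wave networks).** A *sign network* is given by $W\in\{-1,1\}^{N\times d}$ and computes
$$F_W(x)=\sum_{i=1}^Ns_i\,\sigma(w_i\cdot x).$$
A *wave network* is given by $W\in\{0,1\}^{N\times d}$ and computes
$$F_W(x)=\sum_{i=1}^Ns_i\,\tau(w_i\cdot x),\qquad \tau(t)=1-2\operatorname{dist}(t,2\mathbb Z).$$
A *random* network of either kind has $W$ uniformly distributed.

On $[-d,d]$, the triangle wave $\tau$ is a constant plus a linear combination of the functions $\sigma(t-j)$, for integers $|j|\le d$. Thus both families consist of ReLU networks with one hidden layer, each described by $Nd$ bits.

**Definition 3 (Abstraction).** A *format* is an arbitrary map from bit strings $y$ to INNs $T_y$ with $d$ inputs. The *size* of the abstraction $y$ is its length $|y|$. Let $U_y(x)$ be the largest output of $T_y$ on $x$, and let
$$\beta(y)=\max_{x\in I}U_y(x).$$
We call $y$ *sound* for $W$ if $F_W(x)$ is an output of $T_y$ on $x$, for every $x\in I$.

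The number $\beta(y)$ is the upper bound reported by an exact solver. A format need not be computable, so our lower bounds hold for every way of storing an INN. They use only one consequence of soundness, namely $F_W\le U_y$.

**Definition 4 (Local proof).** Let $k,K\ge1$ be integers. A *vocabulary* assigns to each $y$ a collection $\mathcal V_y$ of at most $2^{kd}$ linear spaces of bounded measurable real functions on $I$, each of dimension at most $K$. Its *complexity* is
$$\ell=\ln K+k\ln N.$$
A *local proof* of $y$ for $W$ is an identity
$$U_y-F_W=h_1+\dots+h_K\quad\text{on } I,$$
in which each $h_j$ is nonnegative on $I$ and belongs to some space of $\mathcal V_y$.

Each inequality $h_j\ge0$ may use the whole abstract network. It may also use $kd$ further bits, which is enough to name $k$ rows of $W$. Its coefficients are arbitrary reals and may depend on all of $W$. We do not charge for establishing that it is true.

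For example, let each $y$ determine a list $\Phi_y$ of $d^{O(1)}$ functions, including $U_y$ and the monomials of degree at most two. The *neuron-wise vocabulary* has one space for each possible row $w$, spanned by $\Phi_y$ and the functions $\sigma(w\cdot x-j)$, for integers $|j|\le d$. Here $k=1$, $K=d^{O(1)}$ and $\ell=O(\log d)$. Section 4 shows that this vocabulary already captures the abstraction of [1].

**Definition 5 (Checker).** A *checker* is a nondeterministic circuit of size $d^{O(1)}$ that accepts a pair $(W,y)$ only if $F_W\le U_y$ on $I$.

The nondeterministic bits are the proof. A sound polynomial-time abstraction algorithm gives a checker, which reruns the algorithm. So does an exhaustive search over partitions, since the checker can guess the partition.

Formats, vocabularies and checkers may depend on $d$ and $N$, but they are fixed before $W$ is drawn.

**Problem 1 (Size–precision trade-off).** Given $R\in[0,1)$ and a random network $W$, find the least value of $\beta(y)$ over abstractions of size at most $RNd$ that have a proof for $W$.

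## 3 Our Approach

In Section 3.1, we treat local proofs and describe the argument. In Section 3.2, we pass to arbitrary checkers. Complete proofs are in the supplementary material.

### 3.1 Abstractions with local proofs

The first theorem states that no constant-factor saving in size is compatible with precision.

**Theorem 1.** *For every $R\in[0,1)$ there is $\kappa>0$ with the following property. Fix a format and a vocabulary of complexity $\ell=o(d)$. With probability $1-e^{-\Omega(d)}$ over a random sign network $W$, every $y$ with $|y|\le RNd$ that has a local proof for $W$ satisfies*
$$\beta(y)\ge\kappa\,\frac{N\sqrt d}{\ell}.$$

For wave networks we obtain the sharp constant, and it does not depend on $\ell$.

**Theorem 2.** *Fix $R\in[0,1)$, $\varepsilon>0$, a format and a vocabulary of complexity $\ell=o(d)$. With probability $1-e^{-\Omega(d)}$ over a random wave network $W$, every $y$ with $|y|\le RNd$ that has a local proof for $W$ satisfies*
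$$\beta(y)\ge(1-R-\varepsilon)N.$$

The next proposition gives the true ranges and the matching abstractions.

**Proposition 1.** *Fix $R\in[0,1)$. The following hold with probability $1-e^{-\Omega(d)}$.*

*(a) A random sign network has $\max_I|F_W|=O(d\sqrt N)$. It has a sound abstraction of size $0$, with a neuron-wise proof, for which $\beta=O(N\sqrt d)$.*

*(b) A random wave network has $\max_I|F_W|=O(\sqrt{Nd\log d})$. It has a sound abstraction of size at most $RNd$, with a neuron-wise proof, for which $\beta\le(1-R)N+O(\sqrt{Nd\log d})$.*

Hence Theorem 1 is tight up to a factor $O(\log d)$ when $\ell=O(\log d)$. Theorem 2 is asymptotically exact when $N/(d\log d)\to\infty$.

We now outline the proof of the two theorems. A local proof, together with the solver's conclusion $U_y\le\beta(y)$, expresses $\beta(y)-F_W$ as a sum of nonnegative functions. We test this identity against a signed density.

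**Definition 6 (Signed density).** Fix $\alpha\in(0,\pi]$, integers $M,D\ge1$ and signs $\theta_1,\dots,\theta_N\in\{-1,1\}$. For $u\in\mathbb Z^d$ let $\chi_u(x)=e^{\mathrm i\alpha u\cdot x}$. For $J\subseteq\{1,\dots,N\}$, let $Q_J$ be the set of vectors in $\{-M,\dots,M\}^N$ supported in $J$. Define
$$c_q=\prod_{i=1}^N\theta_i^{\,q_i}\Big(1-\frac{|q_i|}{M+1}\Big),\qquad \Lambda_{W,J}=\sum_{q\in Q_J,\ |q|\le D}c_q\,\chi_{qW}.$$

The function $\Lambda_{W,J}$ is real and has at most $H=(3MN)^D$ terms. Without the restriction $|q|\le D$ it would equal $\prod_{i\in J}\nu_i(w_i\cdot x)$, where
$$\nu_i(t)=\sum_{|m|\le M}\theta_i^m\Big(1-\frac{|m|}{M+1}\Big)e^{\mathrm i\alpha mt}\ \ge0$$
is a shifted Fejér kernel. Truncation destroys nonnegativity. The main lemma says that every large set of networks contains one for which the vocabulary barely notices this.

**Lemma 1.** *For every $\gamma\in(0,1)$ and $M\ge1$ there are positive integers $C_1,C_2$ such that the following holds when $\ell=o(d)$ and $d$ is large. Let $D=C_1k$ and $C_2\ell/d\le\alpha^2\le\pi^2$, and fix any signs $\theta_i$. Let $B$ be a set of at least $2^{\rho Nd}$ weight matrices from one of the two families. Let $\mathcal V$ consist of at most $2^{kd}+1$ spaces of dimension at most $K$. Then there are $W\in B$ and $J$ with $|J|\ge(\rho-2\gamma)N$ such that*
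$$\mathbb E[h\,\Lambda_{W,J}]\ge-\gamma\,\mathbb E[h]-\frac{\|h\|_\infty}{KN^3}$$
*for every nonnegative $h$ in every space of $\mathcal V$.*

Lemma 1 rests on two facts. The first provides the free rows.

**Proposition 2.** *Let $|\Sigma|=2^d$, $\gamma\in(0,1)$, and $B\subseteq\Sigma^N$ with $|B|\ge2^{\rho Nd}$. There are a set $J$ with $|J|\ge(\rho-\gamma-1/d)N$ and a distribution on $B$ with the following property. For each $i\in J$, given the preceding rows, no value of $w_i$ has probability above $2^{-\gamma d}$.*

The second says that a space of small dimension correlates with few characters.

**Proposition 3.** *Let $\dim V\le K$ and $0<\eta<1$, and suppose that $\lambda=\ln(2K/\eta^2)\le d/2$. Let $\Gamma(V)$ be the set of $u\in\mathbb Z^d$ such that $|\mathbb E[h\chi_u]|>\eta\|h\|_2$ for some $h\in V$. Then*
$$|\Gamma(V)|\le\exp\big(\lambda+9\sqrt{\lambda d}/\alpha\big).$$

Finally, under the signed density each row in $J$ raises the output by a fixed gain $g$.

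**Proposition 4.** *Suppose that $\ln H=o(d)$, and consider one of the following settings.*

*(a) Sign networks, with $M=1$, $\theta_i=-s_i$, $\alpha\le1$ and $\alpha^2d\ge64\ln(HN^4)$. Put $g=1/(8\alpha^2\sqrt d)$.*

*(b) Wave networks, with $\alpha=\pi$ and $\theta_i=s_i$. Put*
$$g=g_M=\frac4{\pi^2}\sum_{m\text{ odd},\ |m|\le M}\frac1{m^2}\Big(1-\frac{|m|}{M+1}\Big).$$

*With probability $1-e^{-\Omega(d)}$, the matrix $W$ is* generic*, meaning that for every $J$,*
$$\mathbb E F_W=0,\qquad|\mathbb E\Lambda_{W,J}-1|\le N^{-4},\qquad\mathbb E[F_W\Lambda_{W,J}]\ge g|J|-1.$$

If many networks had precise abstractions of size $RNd$, about $2^{(1-R)Nd}$ generic networks would share one of them. Lemma 1 and Proposition 4 would then force its bound to be at least about $g(1-R)N$.

### 3.2 Abstractions with arbitrary checkable proofs

A lower bound against all checkers needs an assumption. If $\mathrm{NP}=\mathrm{coNP}$, a checker can verify the true output range directly.

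**Assumption 1 (Nondeterministic hardness of LPN).** Fix $\delta>0$ and $c'>1$, and let $n\le N\le n^{c'}$. With probability $1-o(1)$ over a uniform $G\in\mathbb F_2^{N\times n}$, no nondeterministic circuit of size $n^{c'}$ both accepts at least half of $\mathbb F_2^N$ and rejects every word within Hamming distance $\delta N$ of the column space of $G$.

This is the form, for a random matrix and constant noise, of the LPN-style assumptions in [17, 20]. It says that a random word has no short certificate of being far from a random linear code.

**Theorem 3.** *Suppose Assumption 1 holds. Fix $R\in[0,1)$, $\varepsilon>0$, a format and a checker. With probability $1-o(1)$ over a random wave network $W$, every $y$ with $|y|\le RNd$ such that the checker accepts $(W,y)$ satisfies*
$$\beta(y)\ge(1-R-\varepsilon)N.$$

The reduction never solves an abstract network. It fixes one precise abstraction that is shared by many networks, and uses these networks as certificates against Assumption 1.

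The theorem depends on soundness holding without error. The classical sampling argument of Maurey and Barron [22] gives the following contrast.

**Proposition 5.** *For every wave network and every $1\le m\le N$, sampling $m$ rows yields an abstraction $y$ of size $m(d+1)$. With probability at least $1-2^{-d}$, it is sound and satisfies $U_y-F_W=O(N\sqrt{d\log d/m})$ on $I$.*

Take $N=d^2$ and $m=\lceil d\log^2d\rceil$. An error probability of $2^{-d}$ then allows size $o(Nd)$ and range $o(N)$. By Theorem 3, an error-free polynomial-time procedure of that output size reports $(1-o(1))N$, which is asymptotically the trivial bound.

## 4 Application to Existing Abstractions

In this section, we show that the unconditional theorems apply to the usual soundness arguments. The *contribution* of a hidden neuron is its value times its output weight.

**Proposition 6.** *Let $b$ be the output bias of a sign or wave network. Suppose the contribution of each hidden neuron $v$ is at most some $f_v\in\operatorname{span}\Phi_y$ on $I$, and $b+\sum_vf_v\le U_y$. Then $y$ has a neuron-wise proof. For a suitable $\Phi_y$, this applies to the abstraction of [1] with any partition of the hidden layer.*

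The hypothesis also describes replacing a neuron by a representative, by a linear combination of retained neurons, or by a constant, whenever the error is bounded neuron by neuron and added to the bias. These are the operations used in [3], [5] and [6].

Much stronger reasoning is also local. Let each $h_j$ be a polynomial of degree $t$ in the functions of $\Phi_y$ and in the values and activation indicators of the neurons of $k$ rows. Allow $d^{O(t)}$ such inequalities. Then $\ell=O((t+k)\log d)$, so Theorems 1 and 2 apply whenever $t+k=o(d/\log d)$. This includes joint relaxations of $o(d/\log d)$ neurons. It also includes case splitting to that depth, by multiplying the inequalities at each leaf by the indicator of the leaf.

For refinement, the consequence is as follows. Let $N/(d\log^2d)\to\infty$, and let the threshold $t_0$ satisfy $d\sqrt N\ll t_0\ll N\sqrt d/\log d$. Almost every sign network has the property $F_W\le t_0$. Yet, for each fixed $R<1$, a refinement loop with neuron-wise proofs cannot establish it until the abstraction exceeds $RNd$ bits. This holds for every partitioning and refinement strategy.

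## 5 Conclusions

We determined the size–precision trade-off of provably sound abstraction, up to a logarithm for random sign networks and asymptotically exactly for wave networks. In these families, the true range is small because many neurons cancel, and a smaller network cannot inherit this cancellation with a short proof.

The results concern random networks on a full input box. They leave room for abstractions that exploit redundancy created by training, or neurons that are stable on a small input set. It remains open to remove the logarithm in Theorem 1 and to extend Theorem 3 to sign networks.

## 6 Supplementary material

Write $\operatorname{sinc}t=(\sin t)/t$, so that $\mathbb E e^{\mathrm iv\cdot x}=\prod_j\operatorname{sinc}v_j$. We use the facts
$$|\operatorname{sinc}t|\le(1+t^2/3)^{-1/2},\tag{1}$$
$$\tau(t)=\frac4{\pi^2}\sum_{m\in\mathbb Z\text{ odd}}\frac{e^{\mathrm i\pi mt}}{m^2}.\tag{2}$$
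Inequality (1) says that $\sin^{-2}t\ge t^{-2}+1/3$. For $0<|t|<\pi$ this holds because the Laurent series $t^{-2}+1/3+\cdots$ of $\sin^{-2}t$ has nonnegative coefficients. For $|t|\ge\pi$ the right side is below $1$. The coefficients in (2) sum to $1$, so $g_M\to1$ as $M\to\infty$.

**Proof of Proposition 1.** (a) Group the rows into consecutive pairs. Then $F_W(x)-F_W(x')$ is a sum of $N/2$ independent centered variables. Each has subgaussian norm $O(\|x-x'\|_2)$, because $\sigma$ is 1-Lipschitz. The box has Euclidean covering numbers at most $(3\sqrt d/t)^d$ for $t\le\sqrt d$, and $F_W(0)=0$. Dudley's tail bound [23, Theorem 8.1.6] gives, with probability at least $1-2e^{-d}$,
$$\max_I|F_W|\le O(\sqrt N)\Big(\int_0^{\sqrt d}\sqrt{d\ln(3\sqrt d/t)}\,dt+\sqrt d\cdot\operatorname{diam}I\Big)=O(d\sqrt N).$$

Since $N\ge d$, the operator norm satisfies $\|W\|^2\le CN$ with probability at least $1-2e^{-d}$, for an absolute constant $C$ [23, Theorem 4.4.5]. Let the empty string denote the constant interval $[-\beta,\beta]$, where $\beta=(C+1)N\sqrt d/2$. Then
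$$\beta-F_W=\sum_i\Big(\frac{(w_i\cdot x)^2+d}{2\sqrt d}-s_i\sigma(w_i\cdot x)\Big)+\frac{CNd-\|Wx\|_2^2}{2\sqrt d}.$$
Every term is nonnegative on $I$, so this is a neuron-wise proof. The same argument bounds $-F_W$.

(b) Take a grid in $I$ of spacing $1/(Nd)$. It has $e^{O(d\log d)}$ points, and rounding $x$ to the grid changes each $\tau(w_i\cdot x)$ by at most $2/N$. Fix an even $m\le N$. Hoeffding's inequality for pairs of rows, with a union bound over the grid, gives
$$\max_I\Big|\sum_{i\le m}s_i\tau(w_i\cdot x)\Big|=O(\sqrt{Nd\log d})$$
with probability at least $1-e^{-d}$. Use this for $m=N$ and for $m=2\lfloor RN/2\rfloor$. For the latter $m$, keep the first $m$ rows and add $[-(N-m),N-m]$ to the output bias. This abstraction is sound because $|\tau|\le1$. Its proof consists of the inequalities $1-s_i\tau(w_i\cdot x)\ge0$ for $i>m$. ∎

**Proof of Proposition 2.** Put $L=2^{\gamma d}$. Call $J$ *free for* $B$ if a distribution on $B$ with the stated property exists. No set is free for the empty set. Following the usual proof of the Sauer–Shelah–Pajor lemma, we show by induction on $N$ that
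$$|B|\le\sum_{J\text{ free for }B}2^{d|J|}L^{N-|J|}.\tag{3}$$

The case $N=0$ is trivial. For $a\in\Sigma$, let $B_a$ be the set of continuations of $a$ in $B$. For $J'\subseteq\{2,\dots,N\}$, let $n(J')$ count the $a$ such that $J'$ is free for $B_a$. By induction,
$$|B|=\sum_a|B_a|\le\sum_{J'}n(J')\,2^{d|J'|}L^{N-1-|J'|}.$$

If $n(J')\ge L$, choosing the first row uniformly among these $a$ shows that $\{1\}\cup J'$ is free for $B$. Since $n(J')\le2^d$, the term of $J'$ is at most the term of $\{1\}\cup J'$ in (3). If $1\le n(J')<L$, fixing one such $a$ shows that $J'$ is free for $B$, and its term is at most its own term in (3). Distinct sets $J'$ are charged to distinct sets, which proves (3).

For a largest free $J$ we obtain $2^{\rho Nd}\le2^N2^{d|J|}2^{\gamma dN}$, as required. ∎

**Proof of Proposition 3.** Let $\Delta=\{v\in\mathbb Z^d:|\mathbb E\chi_v|>e^{-\lambda}\}$. This set is symmetric and contains $0$.

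Suppose that $u_1,\dots,u_m\in\Gamma(V)$ have all pairwise differences outside $\Delta$. The Gram matrix of the $\chi_{u_a}$ has norm at most $1+me^{-\lambda}$. Let $(\phi_b)$ be an orthonormal basis of $V$ modulo null functions. By Cauchy–Schwarz, $\sum_b|\mathbb E[\phi_b\chi_{u_a}]|^2>\eta^2$ for each $a$. Summing over $a$,
$$m\eta^2\le K(1+me^{-\lambda})=K+m\eta^2/2.$$
Thus $m\le e^\lambda$. Taking a maximal family gives $|\Gamma(V)|\le e^\lambda|\Delta|$.

Let $p=\sqrt{20d/\lambda}/\alpha$, which is at least $\sqrt{40}/\pi>2$. By (1) and Bernoulli's inequality, $|\operatorname{sinc}(\alpha j)|^p\le(1+p\alpha^2j^2/6)^{-1}$. Hence
$$\sum_{j\in\mathbb Z}|\operatorname{sinc}(\alpha j)|^p\le1+\frac{20}{p\alpha^2}.$$
It follows that
$$|\Delta|\le e^{p\lambda}\sum_{v\in\mathbb Z^d}|\mathbb E\chi_v|^p\le\exp\Big(p\lambda+\frac{20d}{p\alpha^2}\Big)=\exp\big(2\sqrt{20\lambda d}/\alpha\big).$$
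Since $2\sqrt{20}<9$, the claim follows. ∎

**Proof of Proposition 4.** We abbreviate $\Lambda=\Lambda_{W,J}$.

(a) Every $w_i\cdot x$ has the distribution of $t=x_1+\dots+x_d$. Since $\sum_is_i=0$, we have $\mathbb EF_W=0$.

*The generic event.* Fix $i$ and a nonzero $q\in\{-1,0,1\}^N$ with $|q|\le D$ and $q_i=0$. The $d$ integers $w_{ij}(qW)_j$ are independent and symmetric, and each is nonzero with probability at least $1/2$. By Hoeffding's inequality, at least $d/8$ of them are positive and at least $d/8$ are negative, except with probability $2e^{-d/32}$. There are at most $NH=e^{o(d)}$ pairs $(i,q)$. Assume from now on that this holds for all of them.

*Cross terms.* Put $\zeta=(1+\alpha^2/3)^{-d/16}$. Since $\alpha\le1$,
$$\zeta\le e^{-\alpha^2d/64}\le\frac1{HN^4}.$$
Let $|q|\le D$, and suppose that $q$ has a nonzero entry outside position $i$. Let $q'$ be $q$ with entry $i$ set to zero. For every real $\xi$,
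$$\big|\mathbb E[e^{\mathrm i\xi w_i\cdot x}\chi_{qW}]\big|=\prod_j\big|\operatorname{sinc}\big(\xi+\alpha q_i+\alpha w_{ij}(q'W)_j\big)\big|\le\zeta.\tag{4}$$
Indeed, at least $d/8$ of the arguments have absolute value at least $\alpha$, and (1) applies. Taking $\xi=0$, with a suitable $i$ for each $q\neq0$, gives $|\mathbb E\Lambda-1|\le H\zeta\le N^{-4}$.

For $|t|\le d$ we have
$$|t|=\tfrac d2\big(1-\tau(t/d)\big),\qquad t=d\,\tau\big((t-d)/(2d)\big).$$
By (2), on this interval $\sigma(t)=(t+|t|)/2$ is a sum of exponentials $e^{\mathrm i\xi t}$ whose coefficients have total absolute value at most $d$. So (4) gives $|\mathbb E[\sigma(w_i\cdot x)\chi_{qW}]|\le d\zeta$.

The terms of $\Lambda$ with $q$ supported in $\{i\}$ add up to $1-s_i\cos(\alpha w_i\cdot x)$ if $i\in J$, and to $1$ otherwise. Therefore
$$\mathbb E[F_W\Lambda]\ge-|J|\,\mathbb E[\sigma(t)\cos\alpha t]-NdH\zeta,\tag{5}$$
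and $NdH\zeta\le1$.

*The gain.* Let $\varphi(\xi)=(\operatorname{sinc}\xi)^d$. By the symmetry of $t$ and by (2),
$$2\,\mathbb E[\sigma(t)\cos\alpha t]=\mathbb E\big[|t|e^{\mathrm i\alpha t}\big]=\frac d2\varphi(\alpha)-\frac{2d}{\pi^2}\sum_{m\text{ odd}}\frac{\varphi(\alpha-\pi m/d)}{m^2}.$$
We have $\varphi(\alpha)\le\zeta$, and $\varphi\ge-\pi^{-d}$ everywhere. For $|\xi|\le d^{-1/2}$ we have $\varphi(\xi)\ge(1-\xi^2/6)^d\ge5/6$.

At least $\sqrt d/(2\pi)-1$ odd integers $m$ satisfy $\alpha-d^{-1/2}\le\pi m/d\le\alpha$. They are positive, because $\alpha>d^{-1/2}$, so they satisfy $m^{-2}\ge\pi^2/(\alpha d)^2$. Consequently
$$-2\,\mathbb E[\sigma(t)\cos\alpha t]\ge\frac5{3\alpha^2d}\Big(\frac{\sqrt d}{2\pi}-1\Big)-\frac d2(\zeta+\pi^{-d})\ge\frac1{4\alpha^2\sqrt d}$$
for large $d$, since $5/(6\pi)>1/4$. Substituting into (5) proves (a).

(b) Except with probability $(N+1)^{D+1}2^{-d}=e^{-\Omega(d)}$, any $D+1$ rows of $W$ are linearly independent over $\mathbb F_2$, and hence over $\mathbb Q$. Assume this. For $\alpha=\pi$ we have $\mathbb E\chi_u=0$ for every $u\neq0$. Thus $\mathbb E\Lambda=1$, and $\mathbb EF_W=0$ by (2).

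Expand $\mathbb E[s_i\tau(w_i\cdot x)\Lambda]$ using (2). A term survives only if $mw_i+qW=0$. By independence, $q$ then has entry $-m$ at position $i$ and is zero elsewhere. As $m$ is odd, $s_ic_q=1-|m|/(M+1)$. The expectation therefore equals $g_M$ for $i\in J$ and $0$ otherwise. ∎

**Proof of Proposition 5.** Draw $m$ independent uniform indices. Store their rows and signs, and give each sampled wave the weight $N/m$. At each $x$, the resulting function has mean $F_W(x)$. Apply Hoeffding's inequality on the grid from the proof of Proposition 1(b). With probability at least $1-2^{-d}$, the deviation is at most $e_0=O(N\sqrt{d\log d/m})$ throughout $I$. Add $[-e_0,e_0]$ to the output bias. ∎

**Proof of Proposition 6.** Let $z_v$ be the contribution of $v$. The identity
$$U_y-F_W=\Big(U_y-b-\sum_vf_v\Big)+\sum_v(f_v-z_v)$$
is a neuron-wise proof.

In [1], a block $a$ of the partition becomes one neuron. Its incoming weights and its bias are the interval hulls of those of its members. Its output weight is $|a|$ times the hull of their output weights. Let $U_a(x)$ be its largest possible contribution on $x$, and include these functions in $\Phi_y$. Then $U_y=b+\sum_aU_a$. For $v\in a$, the abstract neuron can choose the incoming weights and bias of $v$, together with $|a|$ times its output weight. Hence $U_a\ge|a|z_v$, and we take $f_v=U_a/|a|$. ∎

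**Proof of Lemma 1.** *Parameters.* Put $r=\lceil4k/\gamma\rceil\le5k/\gamma$. Choose $C_1$, depending only on $\gamma$ and $M$, so that $D=C_1k$ satisfies
$$(2M+1)^r\Big(\frac M{M+1}\Big)^D\le\gamma.\tag{6}$$
Let $\eta=1/(HKN^3)$ and $\lambda=\ln(2K/\eta^2)$. Then $\ln H\le\lambda\le C_3\ell=o(d)$, where $C_3$ depends only on $\gamma$ and $M$. Take $C_2\ge(36/\gamma)^2C_3$, so that $9\sqrt{\lambda d}/\alpha\le\gamma d/4$. By Proposition 3, for large $d$ every $V\in\mathcal V$ satisfies
$$H\,|\Gamma(V)|\le2^{\gamma d/2}.\tag{7}$$

*Each space sees few independent frequencies.* Take $J$ and the distribution from Proposition 2, and draw $W$ from it. For large $d$, $|J|\ge(\rho-2\gamma)N$. Say that $V$ *sees* $q\in Q_J$ if $|q|\le D$ and $qW\in\Gamma(V)$.

Fix linearly independent $q^1,\dots,q^r\in Q_J$ and vectors $u^1,\dots,u^r$. Row reduction turns the system $q^jW=u^j$ into an equivalent system whose $r$ equations have distinct last nonzero coordinates, all in $J$. Each equation prescribes one row in $J$ as a function of the preceding rows. So the system holds with probability at most $2^{-\gamma dr}$.

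By (7), a given $V$ sees $r$ linearly independent vectors with probability at most
$$\big(H\,|\Gamma(V)|\,2^{-\gamma d}\big)^r\le2^{-\gamma dr/2}\le2^{-2kd}.$$
There are at most $2^{kd}+1$ spaces. We can therefore fix $W\in B$ such that, for every $V\in\mathcal V$, the vectors seen by $V$ span a subspace $S_V\subseteq\mathbb R^J$ of dimension less than $r$.

*The part that is seen is nonnegative.* Fix $V$, write $S=S_V$, and put
$$\Lambda_S=\sum_{q\in Q_J\cap S}c_q\chi_{qW},$$
with no restriction on $|q|$. Let $\xi$ be a standard Gaussian vector in $S^\perp\subseteq\mathbb R^J$. For every $x$ and every $t>0$,
$$0\le\mathbb E_\xi\prod_{i\in J}\nu_i(w_i\cdot x+t\xi_i)=\sum_{q\in Q_J}c_q\chi_{qW}(x)\,e^{-\alpha^2t^2\operatorname{dist}(q,S)^2/2}.$$
Letting $t\to\infty$ shows that $\Lambda_S\ge0$.

*Comparison.* We have
$$\Lambda_{W,J}=\Lambda_S+\sum_{q\in Q_J\setminus S,\ |q|\le D}c_q\chi_{qW}-\sum_{q\in Q_J\cap S,\ |q|>D}c_q\chi_{qW}.$$
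Let $h\in V$ be nonnegative, so that $\mathbb E[h\Lambda_S]\ge0$.

The vectors in the first sum are not seen by $V$. That sum contributes at most $H\eta\|h\|_2\le\|h\|_\infty/(KN^3)$ in absolute value.

The space $S$ projects injectively onto some $\dim S$ coordinates, so $|Q_J\cap S|\le(2M+1)^r$. Moreover, $|c_q|\le(M/(M+1))^{|q|}$ and $|\mathbb E[h\chi_{qW}]|\le\mathbb E[h]$. By (6), the second sum contributes at most $\gamma\,\mathbb E[h]$ in absolute value. ∎

**Proof of Theorems 1 and 2.** We first choose parameters.

For Theorem 1, let $\gamma=(1-R)/6$ and $M=1$, and take $D$ from Lemma 1. Let $\alpha^2=C\ell/d$, where the constant $C\ge C_2$ depends only on $R$ and is large enough that $C\ell\ge64\ln(HN^4)$. Since $\ell=o(d)$, we have $\alpha\le1$ for large $d$. Proposition 4(a) applies with $g=\sqrt d/(8C\ell)$. Put $\kappa=(1-R)/(20C)$ and $\beta_0=\kappa N\sqrt d/\ell$.

For Theorem 2, we may assume $\varepsilon<1-R$. Choose $\gamma$ small and $M$ large so that
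$$g_M(1-R-3\gamma)>(1+\gamma)(1-R-\varepsilon).$$
Take $D$ from Lemma 1, and put $\alpha=\pi$, $g=g_M$ and $\beta_0=(1-R-\varepsilon)N$.

In both cases, for large $d$ we have $\beta_0\le Nd$ and
$$(1+\gamma)\beta_0<g(1-R-3\gamma)N-2.\tag{8}$$

Call $W$ *bad* if it is generic and some $y$ with $|y|\le RNd$ and $\beta(y)<\beta_0$ has a local proof for it. By Proposition 4, it suffices to show that fewer than $2^{Nd-d}$ matrices are bad. Suppose otherwise. There are fewer than $2^{RNd+1}$ strings $y$, so one of them serves a set $B$ of bad matrices with
$$|B|\ge2^{(1-R)Nd-d-1}\ge2^{(1-R-\gamma)Nd}.$$

Let $\beta=\beta(y)$ and $h_0=\beta-U_y\ge0$. Apply Lemma 1 to $B$ and to the collection $\mathcal V_y$ enlarged by the span of $h_0$. We obtain a generic $W\in B$ and a set $J$ with $|J|\ge(1-R-3\gamma)N$. The local proof for this $W$ gives
$$\beta-F_W=h_0+h_1+\dots+h_K.$$
Since $\mathbb EF_W=0$, we have $\sum_j\mathbb E[h_j]=\beta\ge0$. All the terms are nonnegative, so $\|h_j\|_\infty\le\beta+\|F_W\|_\infty\le2Nd$.

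Multiply the identity by $\Lambda=\Lambda_{W,J}$ and average. Lemma 1 yields
$$\beta\,\mathbb E\Lambda-\mathbb E[F_W\Lambda]\ge-\gamma\beta-\frac{4d}{N^2}.$$
By genericity, the left side is at most $\beta+\beta N^{-4}-g|J|+1$. For large $d$ this gives
$$(1+\gamma)\beta\ge g|J|-2\ge g(1-R-3\gamma)N-2.$$
This contradicts (8), because $\beta<\beta_0$. ∎

**Proof of Theorem 3.** We may assume $\varepsilon<1-R$. Put $\gamma=\varepsilon/7$, $n=\lfloor\gamma d\rfloor$ and $d'=d-n$. Write $W=(G\mid A)$, where $G$ consists of the first $n$ columns. Call $W$ *bad* if the checker accepts $(W,y)$ for some $y$ with $|y|\le RNd$ and $\beta(y)<(1-R-\varepsilon)N$.

Fix a matrix $G$ for which $(G\mid A)$ is bad for at least a fraction $2^{-d}$ of all $A$. We construct a circuit for $G$ of the kind excluded by Assumption 1, with $\delta=\gamma$ and with size bounded by a fixed polynomial in $n$. Such matrices $G$ then have probability $o(1)$, and $W$ is bad with probability at most $o(1)+2^{-d}$.

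*A shared abstraction.* By counting, there is one string $y$ with $\beta(y)<(1-R-\varepsilon)N$ that is accepted together with $(G\mid A)$ for all $A$ in a set $B$ of size at least
$$2^{Nd'-d-RNd-1}\ge2^{(1-R-2\gamma)Nd'}.$$
Proposition 2, with $d'$ in place of $d$, gives a distribution on $B$ and a set $J$ with $|J|\ge(1-R-4\gamma)N$. Let $a_1,\dots,a_N$ be the rows of a matrix drawn from this distribution.

*One input realizes almost every pattern.* We use inner products to extract bits from the free rows, as in [21]. For $i\in J$ and $x\in\{0,1\}^{d'}$, let $b_i(x)$ be the conditional expectation of $(-1)^{a_i\cdot x}$ given $a_1,\dots,a_{i-1}$. By Parseval's identity on $\mathbb F_2^{d'}$,
$$2^{-d'}\sum_xb_i(x)^2=\sum_a\Pr[a_i=a\mid a_1,\dots,a_{i-1}]^2\le2^{-\gamma d'}.$$

For fixed $x$, the earlier parities are functions of the earlier rows. Replacing the parities by uniform bits one at a time shows that the total variation distance of $(a_i\cdot x\bmod2)_{i\in J}$ from uniform is at most the sum of the expectations of $|b_i(x)|$. On average over $x$, this sum is at most $N2^{-\gamma d'/2}=o(1)$. Fix an $x$ that achieves this bound, and define
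$$v(A)_i=i+a_i\cdot x\bmod2.$$
As $A$ ranges over $B$, the restriction $v(A)_J$ takes all but a fraction $o(1)$ of the values in $\mathbb F_2^J$.

*The circuit.* The circuit has $G$, $y$ and $x$ built in. On input $z\in\mathbb F_2^N$, it guesses a matrix $A$ and a proof. It accepts if the checker accepts $((G\mid A),y)$ with this proof and
$$\sum_{i=1}^N(-1)^{z_i+v(A)_i}\ge(1-R-5\gamma)N.\tag{9}$$

*It accepts most words.* Let $z$ be uniform. With probability $1-o(1)$ there is $A\in B$ with $v(A)_J=z_J$. Choose this $A$ as a function of $z_J$ alone. The indices in $J$ contribute $|J|$ to (9). Given $z_J$, the other terms are independent uniform signs, so they contribute at least $-\gamma N$ with probability $1-o(1)$. Hence (9) holds with probability $1-o(1)$.

*It rejects words near the code.* Suppose that $z$ is within distance $\gamma N$ of $G\xi\bmod2$, where $\xi\in\{0,1\}^n$, and that the circuit accepts $z$ with the guess $A$. The point $(\xi,x)$ lies in $I$, and $\tau(t)=(-1)^t$ for integers $t$. By (9),
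$$F_{(G\mid A)}(\xi,x)=\sum_i(-1)^{(G\xi)_i+v(A)_i}\ge(1-R-7\gamma)N=(1-R-\varepsilon)N.$$
Since the checker accepted, we also have $F_{(G\mid A)}\le\beta(y)<(1-R-\varepsilon)N$ on $I$. This is a contradiction, so the circuit rejects every such $z$. ∎
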